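# Model predictive control with a relaxed initial state: global guarantees up to joint spectral radius one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Zeilinger keep model predictive control (MPC) feasible by letting the predicted initial state differ from the measured one, and they penalize the difference with an incremental Lyapunov function of the plant. We ask what can be guaranteed, under hard input constraints and without an auxiliary feedback, when no such function exists. We consider nonlinear plants whose state Jacobians form a bounded set with joint spectral radius at most one, such as integrator chains and the planar quadrotor. The nominal MPC may have any horizon. It needs locally Lipschitz costs, standard terminal ingredients, a bounded feasible set, and an arbitrarily small constraint tightening. Penalizing a sum of norms with large, geometrically graded weights then gives: (i) global asymptotic stability, and input-to-state stability for small disturbances; (ii) a polynomial bound on the cumulative constraint violation for arbitrary disturbances, whose degree no controller can improve on this class; (iii) bounded average violation under persistent unbounded noise with sufficiently small tails; (iv) the nominal performance bound without loss. For linear plants with polytopic constraints and quadratic costs, the problem is convex and the spectral condition is necessary. The shape of the penalty matters: for the triple integrator in this setting, almost every quadratic penalty produces unbounded trajectories, however large its weight.

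## 1 Introduction

The guarantees of model predictive control (MPC) hold on its feasible set, which is typically bounded if the inputs are bounded [2]. One large disturbance can leave the controller without a solution. Köhler and Zeilinger [1] remove this problem by optimizing over the initial state of the prediction and penalizing its distance to the measured state.

Their penalty is an incremental Lyapunov function, so the mismatch is removed by the stability of the plant itself. For plants that are non-expansive in a quadratic norm, they prove semi-global stability without disturbances [1, App. A.2]. For unstable plants, they add a stabilizing feedback and give up the input constraints [1, App. A.3]. Even a double integrator with bounded force is thus not covered. We ask whether the penalty has to be a Lyapunov function at all, and show that a suitable norm lets the relaxation overcome polynomial instability.

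*Related work:* Softening state constraints [3,4,5] enlarges the feasible set, and predictive barrier functions [6] steer the state back to it. The resulting region of attraction is tied to the terminal ingredients. For linear plants with eigenvalues on the unit circle, stability from any given initial state has been obtained with a horizon that depends on this state [3], or by adapting the weights or terminal ingredients online [9,10]. Fixed-horizon designs with special costs are given in [7,8].

Outside MPC, bounded feedback globally stabilizes every stabilizable linear plant with spectral radius at most one [11,12], and can bound its variance under Gaussian noise [18]. Nested saturations and forwarding extend global stabilization to nonlinear feedforward systems [13,14], also with a prescribed linearization at the origin [15]. These methods construct the feedback recursively, under a stabilizability condition at each step. They do not retain a given constrained MPC on its feasible set.

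Several ingredients below are known. Removing errors one level at a time is the principle of Teel's nested saturations [11]. Nested constraint tightening is from [19,20]. Exact and prioritized penalties are used for soft constraints in [4,21]. Selecting an input by minimizing a value function plus a distance appears in [22] and, with an unsquared norm and stored data, in [23]. Our negative result is an analogue of Fuller's theorem on saturated linear feedback [16,17].

*Contribution:* We keep the optimization problem of [1], tighten its constraints by an arbitrarily small amount, and use a graded sum of norms as the penalty. For plants whose Jacobians are bounded and have joint spectral radius at most one, and for large enough weights, we prove:

- a bound on the cumulative constraint violation for all initial states and disturbances, with optimal degree (Theorems 1 and 5);
- global asymptotic stability, input-to-state stability (ISS) for small disturbances, and the exact nominal performance bound (Theorem 2);
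- a bound on the mean violation under persistent unbounded noise with small tails (Theorem 3).

The quadratic penalties used in [1] for linear plants generically fail on the triple integrator (Theorem 4). Since the optimal cost is in general not a Lyapunov function here, the analysis rests on a different observation: a single minimization solves a whole chain of projection problems, up to an error that is independent of the state.

*Outline:* Sections 2 and 3 give the setup and the formulation, and Section 4 contains the analysis. Section 5 treats linear plants and quadratic penalties. Section 6 gives examples that show the scope and limits of the results. Appendix A removes the tightening in the disturbance-free case, using a penalty that is in general non-convex.

*Notation:* The integers in $[a,b]$ are $\mathbb I_{[a,b]}$, and $[t]_+=\max\{t,0\}$. The norm $\|\cdot\|$ is fixed in Section 3; the assumptions do not depend on its choice. Its closed ball of radius $r$ around the origin is $\mathbb B_r$, and $\|x\|_{\mathbb S}$ is the distance from $x$ to a set $\mathbb S$. For a matrix $P\succ0$, $\|x\|_P^2=x^\top Px$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are as in [2]. The joint spectral radius of a bounded set of matrices is
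$$\rho(\mathcal A)=\lim_{k\to\infty}\ \sup_{A_1,\dots,A_k\in\mathcal A}\|A_k\cdots A_1\|^{1/k}.$$

## 2 Problem setup

The plant is
$$x(k+1)=f(x(k),u(k))+w(k),\qquad x(0)=x_0,\tag{1}$$
with $x(k),w(k)\in\mathbb R^n$. The constraint $u(k)\in\mathbb U\subset\mathbb R^m$ is hard. The constraint $x(k)\in\mathbb X$ is soft, and its violation is $\|x(k)\|_{\mathbb X}$. We are given a stage cost $\ell\ge0$ and a terminal cost $V_{\rm f}\ge0$.

**Assumption 1** (Regularity). The set $\mathbb U$ is compact and contains $0$. The functions $f,\ell,V_{\rm f}$ are continuous and vanish at the origin. Both $\ell$ and $V_{\rm f}$ are Lipschitz in $x$ on bounded sets, uniformly in $u\in\mathbb U$. Moreover, $\ell(x,u)\ge\alpha_\ell(\|x\|)$ for some $\alpha_\ell\in\mathcal K_\infty$.

With bounded inputs, not even $x^+=x+u+w$ can be made ISS for disturbances of every size. We therefore use the following notion (cf. [13]) and treat larger disturbances separately.

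**Definition 1.** A closed loop is *ISS with restriction* $\epsilon>0$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$\|x(k)\|\le\beta(\|x_0\|,k)+\gamma\Big(\max_{j<k}\|w(j)\|\Big)\tag{2}$$
for all $x_0\in\mathbb R^n$, all $k$, and all disturbances with $\sup_j\|w(j)\|\le\epsilon$.

For $w\equiv0$, this gives global asymptotic stability.

*Nominal MPC:* Let $x_{\mathbf u}(k,x)$ be the disturbance-free prediction from $x$ under $\mathbf u\in\mathbb U^N$, where $N\ge1$, and let
$$\mathcal J_N(x,\mathbf u)=\sum_{k=0}^{N-1}\ell(x_{\mathbf u}(k,x),\mathbf u_k)+V_{\rm f}(x_{\mathbf u}(N,x)).$$
Given closed sets $\mathbb X=\mathbb Z_0\supseteq\mathbb Z_1\supseteq\dots\supseteq\mathbb Z_N=\mathbb X_{\rm f}$, the nominal problem is
$$V_{\rm nom}(x)=\min_{\mathbf u\in\mathbb U^N}\mathcal J_N(x,\mathbf u)\quad\text{s.t.}\quad x_{\mathbf u}(k,x)\in\mathbb Z_k,\ k\in\mathbb I_{[0,N]}.\tag{3}$$
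Its feasible set is $\mathbb X_N$.

**Assumption 2** (Terminal ingredients). The set $\mathbb X_N$ is bounded and $0\in{\rm int}(\mathbb X_{\rm f})$. There is $k_{\rm f}:\mathbb X_{\rm f}\to\mathbb U$ such that, for $x\in\mathbb X_{\rm f}$, the state $x^+=f(x,k_{\rm f}(x))$ lies in $\mathbb X_{\rm f}$ and satisfies $V_{\rm f}(x^+)\le V_{\rm f}(x)-\ell(x,k_{\rm f}(x))$.

The feasible pairs $(x,\mathbf u)$ form a compact set. Hence minimizers exist, $\mathbb X_N$ is compact, and $\bar V:=\sup_{\mathbb X_N}V_{\rm nom}$ is finite. Applying $k_{\rm f}$ shows that $\mathbb X_{\rm f}\subseteq\mathbb X_N\subseteq\mathbb X$ and that $V_{\rm nom}\le V_{\rm f}$ on $\mathbb X_{\rm f}$.

**Assumption 3** (Margin). For some $\epsilon_0>0$, we have $\mathbb Z_{k+1}+\mathbb B_{\epsilon_0}\subseteq\mathbb Z_k$ for $k\in\mathbb I_{[0,N-1]}$, and $f(x,k_{\rm f}(x))+\mathbb B_{\epsilon_0}\subseteq\mathbb X_{\rm f}$ for $x\in\mathbb X_{\rm f}$.

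This assumption is not made in [1]. The margin $\epsilon_0$ may be arbitrarily small and need not be related to the disturbances.

## 3 Proposed formulation

As in [1], we solve
$$V_{\rm slack}(x)=\min_{\bar x\in\mathbb R^n,\ \mathbf u\in\mathbb U^N}\mathcal J_N(\bar x,\mathbf u)+\lambda V_\delta(x,\bar x)\quad\text{s.t.}\quad x_{\mathbf u}(k,\bar x)\in\mathbb Z_k,\ k\in\mathbb I_{[0,N]}.\tag{4}$$
The closed loop applies $u(k)=\mathbf u_0$ from any global minimizer at $x=x(k)$. The sequence $\mathbf u$ then solves (3) at $\bar x$, and $\bar x$ minimizes $V_{\rm nom}+\lambda V_\delta(x,\cdot)$ over $\mathbb X_N$ [1, Sec. 4.1]. The problem is always feasible, and $u(k)\in\mathbb U$.

We replace open-loop stability by the following condition.

**Assumption 4** (No exponential instability). There is a compact set $\mathcal A\subset\mathbb R^{n\times n}$ with $\rho(\mathcal A)\le1$ such that, for all $x,z\in\mathbb R^n$ and $u\in\mathbb U$,
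$$f(x,u)-f(z,u)=A(x-z)\quad\text{for some }A\in\mathcal A.$$

This holds if $f(\cdot,u)$ is continuously differentiable and the Jacobians form a bounded set with joint spectral radius at most one. Indeed, their closed convex hull has the same joint spectral radius.

We use the following theorem of Barabanov [24] (see also [25]). If a compact set of real matrices has no common invariant subspace other than $\{0\}$ and the whole space, then there is a norm in which each of its matrices has gain at most the joint spectral radius. The next lemma is a standard consequence.

**Lemma 1.** Let Assumption 4 hold. There are a direct sum $\mathbb R^n=E_1\oplus\dots\oplus E_p$, norms on the spaces $E_i$, and $L\ge1$ with the following property. If $|e|_i$ denotes the norm of the $E_i$-component of $e$, then
$$|f(x,u)-f(z,u)|_i\le|x-z|_i+L\sum_{j<i}|x-z|_j\tag{5}$$
for all $x,z\in\mathbb R^n$, $u\in\mathbb U$, and $i\in\mathbb I_{[1,p]}$.

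*Proof.* Take a maximal chain $\mathbb R^n=S_0\supsetneq\dots\supsetneq S_p=\{0\}$ of common invariant subspaces of $\mathcal A$, and let $E_i$ be a complement of $S_i$ in $S_{i-1}$. All matrices in $\mathcal A$ are then block lower triangular. The $i$-th diagonal blocks have joint spectral radius at most one, and by maximality they have no nontrivial common invariant subspace. Hence they are non-expansive in some norm on $E_i$. Let $L\ge1$ bound the off-diagonal blocks. □

Fix any decomposition satisfying (5), and set $\|e\|:=\sum_i|e|_i$. In this norm, $f(\cdot,u)$ has Lipschitz constant $L_f:=1+pL$. The proposed penalty is the *graded norm*
$$V_\delta(x,\bar x)=\sum_{i=1}^p\mu^{p-i}|x-\bar x|_i,\qquad\mu\ge1.\tag{6}$$
For a mechanical system, it weights acceleration errors above velocity errors, and these above position errors.

The weights depend on the usual consequence of nested tightening [19,20].

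**Lemma 2.** Let Assumptions 1–4 hold. There are $\epsilon\in(0,1]$ and $c_V>0$ with the following property. Let $\mathbf u$ solve (3) at $z\in\mathbb X_N$, let $z^+=f(z,\mathbf u_0)$, and let $\max_i|v|_i\le3\epsilon$. Then $z^++v\in\mathbb X_N$ and
$$V_{\rm nom}(z^++v)\le V_{\rm nom}(z)-\ell(z,\mathbf u_0)+c_V\|v\|.\tag{7}$$

*Proof.* Shift $\mathbf u$ and append $k_{\rm f}(x_{\mathbf u}(N,z))$ to obtain $\tilde{\mathbf u}$. Assumption 2 gives $\mathcal J_N(z^+,\tilde{\mathbf u})\le V_{\rm nom}(z)-\ell(z,\mathbf u_0)$. Assumption 3 gives
$$x_{\tilde{\mathbf u}}(k,z^+)+\mathbb B_{\epsilon_0}\subseteq\mathbb Z_k,\qquad k\in\mathbb I_{[0,N]}.\tag{8}$$
Replacing $z^+$ by $z^++v$ moves each predicted state by at most $L_f^N\|v\|$. Thus $\tilde{\mathbf u}$ stays feasible if $\epsilon=\min\{1,\epsilon_0/(3pL_f^N)\}$. All these states lie in one bounded set, so the cost changes by at most $c_V\|v\|$ for a uniform $c_V$. □

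Let $D$ be the diameter of $\mathbb X_N$, and let $c_\ell$ be a Lipschitz constant of $\ell(\cdot,u)$ on $\mathbb X_N+\mathbb B_1$. We require
$$\mu\ge\max\Big\{1,\frac{2(1+L)D}{\epsilon}\Big\},\qquad\lambda\ge\max\Big\{\frac{2(1+L)\bar V}{\epsilon},\ c_VL_f+c_\ell\Big\}.\tag{9}$$
These bounds involve neither the initial state nor the disturbances.

**Remark 1** (Scope). Plants that are non-expansive in a fixed norm, including those of [1, App. A.2], have $p=1$. For $p\ge2$, two trajectories with the same input can separate like $k^{p-1}$. Assumption 4 does not include every stable plant in [1], where the metric may depend on the state.

**Remark 2** (The optimal cost can increase). Since $\mathbb X_N$ is bounded, $V_{\rm slack}(x)-\lambda V_\delta(x,0)$ is bounded. A double integrator with velocity $M$ and position $0$ moves to velocity $M+O(1)$ and position $M$. Hence $V_{\rm slack}$ increases by $\lambda M-O(1)$, and the Lyapunov argument of [1] does not apply.

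## 4 Closed-loop analysis: constraint satisfaction, stability, and performance

We first show that (4) acts as $p$ nested projections. The three theorems then follow from the resulting recursion.

### 4.1 Nested projections

Set $W_0=d_0=0$ and define
$$W_i(x,z)=\sum_{j\le i}\mu^{i-j}|x-z|_j,\qquad d_i(x)=\min_{z\in\mathbb X_N}W_i(x,z).$$
Thus $d_i(x)=0$ means that the first $i$ components of $x$ can be completed to a feasible state. We have
$$d_1\le\dots\le d_p,\qquad\|x\|_{\mathbb X}\le\|x\|_{\mathbb X_N}\le d_p(x)\le\mu^{p-1}\|x\|_{\mathbb X_N}.\tag{10}$$

**Lemma 3.** Let Assumptions 1–4 and (9) hold. Let $(\bar x,\mathbf u)$ solve (4) at $x\in\mathbb R^n$. For $w\in\mathbb R^n$, put $x^+=f(x,\mathbf u_0)+w$ and $s=[\|w\|-\epsilon]_+$. Then, for all $i\in\mathbb I_{[1,p]}$,
$$W_i(x,\bar x)\le d_i(x)+\frac{\epsilon}{1+L},\tag{11}$$
$$d_i(x^+)\le[d_i(x)-\epsilon]_++c\,\big(d_{i-1}(x)+s\big),\tag{12}$$
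where $c=(1+L)\sum_{j=0}^{p-1}\mu^j$.

*Proof.* **Part I:** Let $z\in\mathbb X_N$ attain $d_i(x)$. Optimality of $\bar x$ gives $V_\delta(x,\bar x)\le V_\delta(x,z)+\bar V/\lambda$. Split both penalties after the $i$-th term and use the triangle inequality on the remaining terms:
$$\mu^{p-i}\big(W_i(x,\bar x)-d_i(x)\big)\le\frac{\bar V}{\lambda}+\sum_{j>i}\mu^{p-j}|z-\bar x|_j\le\frac{\bar V}{\lambda}+\mu^{p-i-1}D.$$
Hence $W_i(x,\bar x)-d_i(x)\le\bar V/\lambda+D/\mu$, and (9) gives (11).

**Part II:** Let $\bar x^+=f(\bar x,\mathbf u_0)$ and $y=x^+-\bar x^+$, and write $d_j=d_j(x)$. By (5) and (11),
$$|y|_j\le W_j(x,\bar x)+LW_{j-1}(x,\bar x)+\|w\|\le d_j+Ld_{j-1}+s+2\epsilon.\tag{13}$$
Obtain $v$ from $y$ by scaling each component of norm greater than $3\epsilon$ down to norm $3\epsilon$. By Lemma 2, $z':=\bar x^++v\in\mathbb X_N$. Moreover,
$$|x^+-z'|_j=[|y|_j-3\epsilon]_+\le[d_j-\epsilon]_++Ld_{j-1}+s.$$
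For $j<i$, the right side is at most $(1+L)d_{i-1}+s$. Inserting these bounds in $d_i(x^+)\le W_i(x^+,z')$ gives (12). □

Part I is where the shape of the penalty matters. However large the low-priority errors are, changing the nominal state alters their unsquared norms by at most $D$. They therefore cannot override a higher priority. Squared errors do not have this property.

### 4.2 Constraint satisfaction

Define the disturbance excess and its accumulation by
$$s(k)=[\|w(k)\|-\epsilon]_+,\qquad\sigma_T=\|x_0\|_{\mathbb X_N}+\sum_{k=0}^{T-1}s(k).$$

**Theorem 1.** Let Assumptions 1–4 and (9) hold. There is $C>0$ such that, for every $x_0\in\mathbb R^n$, every disturbance sequence, and every $T$,
$$\sum_{k=0}^{T-1}\|x(k)\|_{\mathbb X}\le\sum_{k=0}^{T-1}\|x(k)\|_{\mathbb X_N}\le C\big(\sigma_T+\sigma_T^{2^p}\big).\tag{14}$$
If $\sup_k\|w(k)\|\le\epsilon$, then also
$$x(k)\in\mathbb X_N\quad\text{for all }k\ge p+C\big(\sigma_0+\sigma_0^{2^{p-1}}\big).\tag{15}$$

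*Proof.* **Part I:** Write $d_i(k)=d_i(x(k))$, $S_i=\sum_{k<T}d_i(k)$, and $R_i=c(\sigma_T+S_{i-1})$. Note that $[d-\epsilon]_+=d-\min\{d,\epsilon\}$ and $d_i(0)\le c\,\sigma_0$. Summing (12) gives
$$d_i(t)+\sum_{k<t}\min\{d_i(k),\epsilon\}\le R_i,\qquad t\in\mathbb I_{[0,T]}.$$
In particular $d_i(k)\le R_i$, and so $d_i(k)\le(1+R_i/\epsilon)\min\{d_i(k),\epsilon\}$. Summing again yields
$$S_i\le R_i+R_i^2/\epsilon.$$
Since $S_0=0$, induction bounds $R_i$ and $S_i$ by polynomials in $\sigma_T$ of degrees $2^{i-1}$ and $2^i$, respectively. They have no constant term, and their coefficients do not depend on $T$. With (10), this proves (14).

**Part II:** Let $s\equiv0$, so that $\sigma_T=\sigma_0$. Part I bounds $d_i(k)$ for all $k$ by a polynomial $\bar R_i(\sigma_0)$ of degree $2^{i-1}$. Once $d_{i-1}$ stays at zero, (12) reads $d_i(k+1)\le[d_i(k)-\epsilon]_+$. After at most $1+\bar R_i(\sigma_0)/\epsilon$ further steps, $d_i$ also stays at zero. Adding these times proves (15). □

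In particular, if $x_0\in\mathbb X_N$ and $\sup_k\|w(k)\|\le\epsilon$, the relaxation causes no constraint violation.

### 4.3 Input-to-state stability and performance

**Theorem 2.** Let Assumptions 1–4 and (9) hold. Then the closed loop is ISS with restriction $\epsilon$. If $x_0\in\mathbb X_N$ and $\sup_k\|w(k)\|\le\epsilon$, then for every $T$,
$$\sum_{k=0}^{T-1}\ell(x(k),u(k))\le V_{\rm nom}(x_0)+c_V\sum_{k=0}^{T-1}\|w(k)\|.\tag{16}$$

*Proof.* **Part I:** Let $x\in\mathbb X_N$ and $\|w\|\le\epsilon$. Use the notation of Lemma 3, with $u=\mathbf u_0$ and $e=x-\bar x$. By (13), $|y|_j\le2\epsilon$ for all $j$, so Lemma 2 applies with $v=y$. Thus $x^+\in\mathbb X_N$ and
$$V_{\rm slack}(x^+)\le V_{\rm nom}(x^+)\le V_{\rm nom}(\bar x)-\ell(\bar x,u)+c_V\big(L_f\|e\|+\|w\|\big).$$
We also have $V_{\rm nom}(\bar x)\le V_{\rm slack}(x)-\lambda\|e\|$ and $\ell(x,u)\le\ell(\bar x,u)+c_\ell\|e\|$. By (9),
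$$V_{\rm slack}(x^+)\le V_{\rm slack}(x)-\ell(x,u)+c_V\|w\|.\tag{17}$$
Summing and using $V_{\rm slack}(x_0)\le V_{\rm nom}(x_0)$ proves (16).

**Part II:** For $x\in\mathbb X_N$,
$$\alpha_\ell(\|x\|)\le\ell(\bar x,u)+\lambda\|e\|\le V_{\rm slack}(x)\le\lambda\mu^{p-1}\|x\|,$$
where the last bound uses the candidate $\bar x=0$. With (17), $V_{\rm slack}$ is an ISS Lyapunov function on the robustly invariant set $\mathbb X_N$. The comparison argument of [26, Lemma 3.5] gives (2) for $x_0\in\mathbb X_N$, with some $\beta_0\in\mathcal{KL}$ and $\gamma\in\mathcal K$.

**Part III:** Let $\|x_0\|\le r$, so that $\sigma_0\le r$. By Theorem 1, $\|x(k)\|\le D+C(r+r^{2^p})$ for all $k$, and $x(k)\in\mathbb X_N$ from some time $\tau(r)$ on. Consider
$$\Big[\|x(k)\|-\gamma\Big(\max_{j<k}\|w(j)\|\Big)\Big]_+.$$
This quantity is uniformly bounded for each $r$, and it is at most $\beta_0(D,k-\tau(r))$ for $k\ge\tau(r)$. For small $r$ it is at most $\beta_0(r,k)$, because $\mathbb X_N$ is a neighbourhood of the origin. These three properties yield a bound $\beta(r,k)$ with $\beta\in\mathcal{KL}$. □

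For $w\equiv0$, (16) is exactly the nominal performance bound, even if $V_{\rm nom}$ is discontinuous. The gain $c_V$ does not depend on $\lambda$ or $\mu$.

### 4.4 Persistent unbounded disturbances

If large disturbances keep occurring, the bound (14) grows faster than $T$. To obtain a linear bound, we construct a Lyapunov function for the recursion (12).

**Lemma 4.** Let $c\ge1$, $\epsilon\in(0,1]$, $b=2c/\epsilon$, and $\psi(t)=b(t+t^2)$. For $d\in\mathbb R^p_{\ge0}$, set $d_0=\Psi_0=0$ and
$$F_i(d)=[d_i-\epsilon]_++c\,d_{i-1},\qquad\Psi_i(d)=d_i+\psi(\Psi_{i-1}(d)).$$
Then $\Delta_i:=\Psi_i(d)-\Psi_i(F(d))$ satisfies
$$\Delta_i\ge\min\{d_i,\epsilon\}+(1+\Psi_{i-1}(d))\Delta_{i-1}\ge\min\{d_i,\epsilon\},\qquad i\in\mathbb I_{[1,p]}.\tag{18}$$

*Proof.* We have $\Delta_0=0$. Suppose that $\Delta_{i-1}\ge\min\{d_{i-1},\epsilon\}$, and put $t=\Psi_{i-1}(d)\ge d_{i-1}$. Since $\psi(t)-\psi(t')=b(t-t')(1+t+t')$,
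$$\Delta_i\ge\min\{d_i,\epsilon\}-c\,d_{i-1}+b(1+t)\Delta_{i-1}.$$
Furthermore,
$$c\,d_{i-1}\le\frac c\epsilon(1+d_{i-1})\min\{d_{i-1},\epsilon\}\le\frac b2(1+t)\Delta_{i-1}.$$
As $b\ge2$, (18) follows by induction. □

**Theorem 3.** Let Assumptions 1–4 and (9) hold, and let the minimizer in (4) be a measurable function of $x$. There are $\delta_0,C'>0$ with the following property. If the disturbances are random and, almost surely for all $k$,
$$\mathbb E\big[s(k)+s(k)^{2^p}\,\big|\,w(0),\dots,w(k-1)\big]\le\delta\le\delta_0,$$
then for every $x_0\in\mathbb R^n$ and every $T$,
$$\sum_{k=0}^{T-1}\mathbb E\|x(k)\|_{\mathbb X_N}\le C'\big(\sigma_0+\sigma_0^{2^p}+\delta T\big).\tag{19}$$

*Proof.* Apply Lemma 4 with the constants in (12) and $d=(d_1(x),\dots,d_p(x))$. Put $\Psi_{p+1}=\psi(\Psi_p)$, $t_i=\Psi_i(d)$, and
$$G_i=\prod_{1\le j<i}(1+t_j),\qquad G=G_{p+1}.$$
All these functions are non-decreasing in $d$, and $G_i$ depends only on $d_1,\dots,d_{i-1}$. Let $\bar G$ be the value of $G$ at $d=\epsilon\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

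**Part I:** Iterating (18) gives, for each $i\in\mathbb I_{[1,p]}$,
$$\Psi_{p+1}(d)-\Psi_{p+1}(F(d))\ge(1+t_p)\Delta_p\ge\min\{d_i,\epsilon\}\,G/G_i.$$
Choose the first $i$ with $d_i\ge\epsilon$, or $i=p$ if there is none. Then $G_i\le\bar G$, so the decrease is at least $\min\{d_p,\epsilon\}\,G/\bar G$.

**Part II:** Induction gives $G_i\le1+t_i$, because $(1+t_i)^2\le1+\psi(t_i)\le1+t_{i+1}$. Let
$$\Gamma_i=\Psi_i(F(d)+cs\mathbf 1)-\Psi_i(F(d)).$$
Since $\Psi_i(F(d))\le t_i$, we have $\Gamma_1=cs$ and $\Gamma_{i+1}\le cs+b\Gamma_i(1+2t_i+\Gamma_i)$.

We claim that $\Gamma_i\le C_iG_i\xi_i$ for constants $C_i$, where $\xi_i=s+s^{2^{i-1}}$. This holds for $i=1$. If it holds for $i$, then
$$\Gamma_{i+1}\le cs+bC_iG_{i+1}\xi_i(2+C_i\xi_i).$$
All powers of $s$ on the right lie between $1$ and $2^i$, which proves the claim for $i+1$.

**Part III:** Let $d^+$ be the value of $d$ at the next state. By (12) and Parts I and II,
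$$\Psi_{p+1}(d^+)-\Psi_{p+1}(d)\le G\Big(-\frac{\min\{d_p,\epsilon\}}{\bar G}+C_{p+1}\big(s+s^{2^p}\big)\Big).$$
Take $\delta_0=\epsilon/(2C_{p+1}\bar G)$. If $d_p\ge\epsilon$, we use $G\ge d_p$. Otherwise, (10) gives $1\le G\le\bar G$. In both cases, the conditional expectation of the right side is at most
$$-\frac{\epsilon}{2\bar G}\,d_p+C_{p+1}\bar G\,\delta.$$
Now sum over $k$ and use (10). Since $\Psi_{p+1}$ is a non-negative polynomial of degree $2^p$ without constant term, this gives (19). □

Theorem 3 applies, for example, to independent centred Gaussian disturbances with sufficiently small covariance.

## 5 Constrained linear quadratic regulator

Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, and let $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Let $\mathbb X$ and $\mathbb U$ be bounded polytopes with the origin in their interiors.

*Design procedure:* Take the gain $K$ and the cost $V_{\rm f}$ of the linear quadratic regulator. Choose $\nu\in(\rho(A+BK),1)$, arbitrarily close to one, and set $\mathbb Z_k=\nu^k\mathbb X$ for $k<N$. Let $\mathbb X_{\rm f}$ be the maximal invariant set of $\nu^{-1}(A+BK)$ within $\{x\in\nu^N\mathbb X:Kx\in\mathbb U\}$. This is a polytope with the origin in its interior [28], and Assumptions 1–3 hold.

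For polytopic constraints and these costs, $\mathbb X_N$ is a polytope, (3) has a unique minimizer, and $V_{\rm nom}$ is continuous and piecewise quadratic [27]. In particular, $V_{\rm nom}$ is Lipschitz on $\mathbb X_N$.

If $\rho(A)\le1$, bring $A$ to lower triangular real Jordan form. Assign the $i$-th coordinate, or pair of coordinates, of each unit-circle block to $E_i$. Let $|\cdot|_i$ be the sum of their absolute values or Euclidean norms. Add the Schur stable part to $E_1$, with a polyhedral norm in which it is non-expansive. Then (5) holds with $L=1$. The number $p$ is the length of the longest Jordan chain on the unit circle, or $1$ if there is none.

Problem (4) is then a second-order cone program. If all eigenvalues on the unit circle are roots of unity, suitable regular polygons can replace the Euclidean unit discs, and (4) becomes a quadratic program. For an integrator chain, the penalty is a weighted 1-norm.

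**Corollary 1.** For this design and any $N\ge1$, there is a norm penalty for which (4) is globally asymptotically stabilizing if and only if $\rho(A)\le1$. In that case, for the penalty (6) with sufficiently large $\lambda$ and $\mu$, the feedback is continuous and equals the nominal MPC law on $\mathbb X_N$.

*Proof.* Sufficiency follows from Theorem 2. If $\rho(A)>1$, a sufficiently large unstable mode diverges under every input sequence in $\mathbb U$.

The objective of (4) is jointly continuous and strictly convex in $(\bar x,\mathbf u)$. Its feasible set is compact, convex, and independent of $x$. Hence the minimizer is unique and continuous in $x$. If $\lambda$ exceeds the Lipschitz constant of $V_{\rm nom}$, then $\bar x=x$ for all $x\in\mathbb X_N$. □

### 5.1 Comparison to quadratic penalties

For linear plants, [1] uses $V_\delta(x,\bar x)=\|x-\bar x\|_P^2$. This choice does not carry over to the triple integrator
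$$x_1^+=x_1+u,\qquad x_2^+=x_2+x_1,\qquad x_3^+=x_3+x_2.\tag{20}$$

**Theorem 4.** Consider (20) with $w\equiv0$ and the nominal design above, where $\nu=1$ is also allowed. There are finitely many hyperplanes in the space of symmetric matrices such that the following holds for every $P\succ0$ outside them and every $\lambda>0$. With $V_\delta(x,\bar x)=\|x-\bar x\|_P^2$, all closed-loop trajectories starting in some non-empty open set are unbounded.

*Proof.* Let $g=P(0,0,1)^\top$. Exclude the hyperplanes $g^\top(z-z')=0$, where $z\ne z'$ are vertices of $\mathbb X_N$. Then $g^\top z$ has a unique maximizer $z_+$ and a unique minimizer $z_-$ on $\mathbb X_N$. Let $u_\pm$ be the nominal MPC inputs at $z_\pm$.

**Part I:** For some $\kappa>0$, the inequality $g^\top(z_+-z)\ge\kappa\|z-z_+\|$ holds at all vertices, and by concavity on all of $\mathbb X_N$. For $x_3\ge0$ and $z\in\mathbb X_N$, it follows that
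$$\begin{aligned}\|x-z\|_P^2-\|x-z_+\|_P^2&\ge2(x-z_+)^\top P(z_+-z)\\&\ge2\big(\kappa x_3-c_P(1+|x_1|+|x_2|)\big)\|z-z_+\|\end{aligned}$$
with a constant $c_P$. The analogous bound holds for $z_-$. Since $V_{\rm nom}$ is Lipschitz, there is $K_0>0$ such that
$$\pm x_3\ge K_0(1+|x_1|+|x_2|)\quad\Longrightarrow\quad\bar x=z_\pm,\ u=u_\pm.\tag{21}$$
If $u_+=0$, the open set
$$\{x:\ x_1>0,\ x_2>K_0x_1,\ x_3>K_0(1+x_1+x_2)\}$$
is invariant, and $x_2(k)\to\infty$ on it. The case $u_-=0$ is symmetric. From now on, let $u_+\ne0$ and $u_-\ne0$.

**Part II:** Let $\chi(t)=u_+t$ for $t\ge0$ and $\chi(t)=u_-t$ for $t<0$. Define
$$H(x)=x_1x_2-\chi(x_3),\qquad r(x)=\max\{|x_1|,|x_2|^{1/2},|x_3|^{1/3}\}.$$
We claim that there is $r_0>0$ such that
$$r(x(0))\ge r_0\quad\Longrightarrow\quad H(x(T))\ge H(x(0))+1,\quad T=\lceil r(x(0))\rceil.\tag{22}$$

Otherwise, there is a sequence of trajectories with $T\to\infty$ that violate this inequality. Rescale each by $y_i(k/T)=x_i(k)/T^i$ and interpolate linearly on $[0,1]$. Since the inputs are bounded, these functions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a Lipschitz function $y$ with
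$$r(y(0))=1,\qquad\dot y_2=y_1,\qquad\dot y_3=y_2,\qquad H(y(1))\le H(y(0)).$$
The last relation holds because rescaling divides $H$ by $T^3$.

On any compact interval where $\pm y_3>0$, the quantity $\pm x_3$ is at least a positive multiple of $T^3$, whereas $|x_1|+|x_2|=O(T^2)$. Hence (21) gives $\dot y_1=u_\pm$ there, and
$$\frac{d}{dt}H(y)=u_\pm y_2+y_1^2-u_\pm y_2=y_1^2.$$
Almost everywhere on $\{y_3=0\}$, we have $y_2=\dot y_3=0$, so the derivative of $H(y)$ again equals $y_1^2$. Therefore $\int_0^1y_1^2\,dt\le0$ and $y_1\equiv0$. As $u_\pm\ne0$, this forces $y_3\equiv0$ and then $y_2\equiv0$, contradicting $r(y(0))=1$.

**Part III:** The set $\{x:H(x)>\max_{r(z)\le r_0}H(z)\}$ is open and non-empty. Along any trajectory starting there, (22) applies infinitely often. Thus $H(x(k))$ is unbounded, and so is $x(k)$. □

Far from the origin, the squared position error dominates the projection, and the controller reduces to a relay on position. The graded norm continues to give acceleration and velocity priority at every distance.

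## 6 Examples

The following examples are analytic.

### 6.1 Planar quadrotor

With sampling time $h$ and gravity $g_0$, the Euler-discretized model is
$$\begin{aligned}\omega^+&=\omega+hu_1,&v^+&=v+h(g_0+u_2)\begin{pmatrix}-\sin\vartheta\\\cos\vartheta\end{pmatrix}-h\begin{pmatrix}0\\g_0\end{pmatrix},\\\vartheta^+&=\vartheta+h\omega,&q^+&=q+hv,\end{aligned}$$
where $\omega,\vartheta\in\mathbb R$ and $v,q\in\mathbb R^2$. Let $\mathbb X$ and $\mathbb U$ be compact neighbourhoods of the origin. The set $\mathbb X$ may exclude obstacles.

In the order $(\omega,\vartheta,v,q)$, the Jacobians are bounded and unit lower triangular, so Assumption 4 holds. The linearization at hover is controllable. The standard construction [2] therefore gives a quadratic $V_{\rm f}$ that contracts by a fixed factor on a small sublevel set. Together with a small nested tightening of $\mathbb X$, this satisfies Assumptions 1–3 for a positive definite quadratic stage cost. Theorems 1–3 apply for every horizon, with
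$$V_\delta=\mu^3|\omega-\bar\omega|+\mu^2|\vartheta-\bar\vartheta|+\mu\|v-\bar v\|_2+\|q-\bar q\|_2.$$

### 6.2 Optimality of the exponents

The degree $2^p$ in (14) is much larger than the open-loop growth $k^{p-1}$ might suggest. It cannot be avoided on this class of plants.

**Theorem 5.** For every $p\ge1$, there are a smooth plant with $n=p$ and a nominal design satisfying Assumptions 1–4 with the following property. For $x_0=(M,0,\dots,0)$ with $M\ge20$, for $w\equiv0$, and for every input sequence in $\mathbb U$,
$$\sum_{k\ge0}\|x(k)\|_{\mathbb X}\ge8(M/8)^{2^p}.$$
Moreover, $x(k)\notin\mathbb X$ for some $k\ge4(M/8)^{2^{p-1}}-1$.

*Proof.* **Part I:** Let $\varphi(t)=\sqrt{1+t^2}-1$, $\mathbb X=\mathbb U=[-1,1]^p$, and
$$x_1^+=x_1+u_1,\qquad x_i^+=x_i+\varphi(x_{i-1})+u_i,\quad i\in\mathbb I_{[2,p]}.$$
Assumption 4 and (5) hold with scalar components and $L=1$. Take $N=1$, $\mathbb X_{\rm f}=\frac12\mathbb X$, $k_{\rm f}(x)=-f(x,0)$, $\ell(x,u)=x^\top x+u^\top u$, and $V_{\rm f}(x)=\ell(x,k_{\rm f}(x))$. On $\mathbb X_{\rm f}$, the entries of $k_{\rm f}$ have modulus at most $5/8$ and the successor state is zero. Thus Assumptions 1–3 hold.

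**Part II:** Set $M_1=M$, $M_{i+1}=M_i^2/8$, $k_1=0$, and $k_{i+1}=k_i+\lfloor M_i/2\rfloor$. Then $M_i\ge20$ and $k_i\le M_i$. We show by induction that $x_i(k_i)\ge M_i$, which holds for $i=1$.

Since $\varphi\ge0$, no coordinate decreases by more than one per step. Hence $x_{i+1}(k_i)\ge-M_i$, and $x_i(k)\ge M_i/2$ for $k\in\mathbb I_{[k_i,k_{i+1}]}$. Using $\varphi(t)\ge t-1$, we obtain
$$x_{i+1}(k_{i+1})\ge-M_i+(M_i/2-1)(M_i/2-2)\ge M_i^2/8=M_{i+1}.$$
Finally, $x_p(k)\ge M_p/2$ for $k\in\mathbb I_{[k_p,k_{p+1}]}$. The violation on this interval is at least $(M_p/2)(M_p/2-1)\ge M_p^2/8$. Both claims follow from $M_p=8(M/8)^{2^{p-1}}$. □

Since $M-1\le\sigma_0\le M$, no controller can improve the degrees in (14) and (15) over the whole class. Individual plants may admit faster recovery.

### 6.3 The graded norm needs the margin

Let $f(x,u)=(x_1+u_1,\ x_1+x_2+u_2)$, $N=1$, $\mathbb X=\mathbb X_{\rm f}=[-1,1]^2$, and $\mathbb U=[-2,2]^2$. Take
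$$k_{\rm f}(x)=(x_2-x_1,\,-x_1-x_2),\qquad\ell(x,u)=\|x\|_1+3\|u-k_{\rm f}(x)\|_1,\qquad V_{\rm f}(x)=|x_1|+2|x_2|.$$
Then $f(x,k_{\rm f}(x))=(x_2,0)$, and Assumptions 1, 2, and 4 hold. Since $\mathcal J_1(x,u)\ge V_{\rm f}(x)+\|u-k_{\rm f}(x)\|_1$, with equality at $u=k_{\rm f}(x)$, the nominal law is $k_{\rm f}$ and $V_{\rm nom}=V_{\rm f}$.

For all $\lambda>2$ and $\mu\ge1$, the optimal $\bar x$ is obtained by clipping $x$ to $\mathbb X$. From $x_0=(3,1)$ with $w\equiv0$, we get $\bar x=(1,1)$, $u=(0,-2)$, and $x(k)=(3,1+k)$ for all $k$. Thus Assumption 3 cannot be dropped from Theorems 1–3.

## 7 Conclusion

Relaxing the initial state constraint does not require a stable plant. If the Jacobians are bounded with joint spectral radius at most one, and the nominal design has an arbitrarily small margin, a graded norm gives global stability under hard input constraints for any horizon. It preserves the nominal performance bound, and its violation bound has the best possible degree on this class. Generic quadratic penalties already fail for the triple integrator.

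The weights in (9) grow as the margin shrinks, which can make (4) poorly conditioned for large $p$. As in [1], the nonlinear results assume global minimizers. Open issues include smaller weights and an extension to state-dependent metrics.

## References

[1] J. Köhler and M. N. Zeilinger. A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.

[2] J. B. Rawlings, D. Q. Mayne, and M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill, 2nd edition, 2017.

[3] A. Zheng and M. Morari. Stability of model predictive control with mixed constraints. *IEEE Trans. Autom. Control*, 40, 1995.

[4] E. C. Kerrigan and J. M. Maciejowski. Soft constraints and exact penalty functions in model predictive control. *Proc. UKACC Int. Conf. Control*, 2000.

[5] M. N. Zeilinger, M. Morari, and C. N. Jones. Soft constrained model predictive control with robust stability guarantees. *IEEE Trans. Autom. Control*, 59, 2014.

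[6] K. P. Wabersich and M. N. Zeilinger. Predictive control barrier functions: enhanced safety mechanisms for learning-based control. *IEEE Trans. Autom. Control*, 68, 2023.

[7] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Autom. Control*, 50, 2005.

[8] J.-S. Kim, T.-W. Yoon, A. Jadbabaie, and C. De Persis. Input-to-state stable finite horizon MPC for neutrally stable linear discrete-time systems with input constraints. *Syst. Control Lett.*, 55, 2006.

[9] A. Casavola, M. Giannelli, and E. Mosca. Global predictive regulation of null-controllable input-saturated linear systems. *IEEE Trans. Autom. Control*, 44, 1999.

[10] X. Wang, H. F. Grip, A. Saberi, and T. A. Johansen. A new low-and-high gain feedback design using MPC for global stabilization of linear systems subject to input saturation. *Proc. American Control Conf.*, 2012.

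[11] A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. *Syst. Control Lett.*, 18, 1992.

[12] Y. Yang, E. D. Sontag, and H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Syst. Control Lett.*, 30, 1997.

[13] A. R. Teel. A nonlinear small gain theorem for the analysis of control systems with saturation. *IEEE Trans. Autom. Control*, 41, 1996.

[14] F. Mazenc and L. Praly. Adding integrations, saturated controls, and stabilization for feedforward systems. *IEEE Trans. Autom. Control*, 41, 1996.

[15] M. S. Benachour, V. Andrieu, L. Praly, and H. Hammouri. Adding an integration with prescribed local behavior. *Proc. IEEE CDC*, 2011.

[16] A. T. Fuller. In-the-large stability of relay and saturating control systems with linear controllers. *Int. J. Control*, 10, 1969.

[17] H. J. Sussmann and Y. Yang. On the stabilizability of multiple integrators by means of bounded feedback controls. *Proc. IEEE CDC*, 1991.

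[18] A. A. Stoorvogel, S. Weiland, and A. Saberi. On stabilization of linear systems with stochastic disturbances and input saturation. *Proc. IEEE CDC*, 2004.

[19] D. Limón, T. Álamo, and E. F. Camacho. Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties. *Proc. IEEE CDC*, 2002.

[20] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Nominally robust model predictive control with state constraints. *IEEE Trans. Autom. Control*, 52, 2007.

[21] J. Vada, O. Slupphaug, T. A. Johansen, and B. A. Foss. Linear MPC with optimal prioritized infeasibility handling: application, computational issues and stability. *Automatica*, 37, 2001.

[22] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Autom. Control*, 42, 1997.

[23] A. Castellano, S. Pan, and E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588.

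[24] N. E. Barabanov. Lyapunov indicator of discrete inclusions I–III. *Autom. Remote Control*, 49, 1988.

[25] F. Wirth. The generalized spectral radius and extremal norms. *Linear Algebra Appl.*, 342, 2002.

[26] Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica*, 37, 2001.

[27] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38, 2002.

[28] E. G. Gilbert and K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Trans. Autom. Control*, 36, 1991.

## Appendix A: Removing Assumption 3

We now allow the untightened nominal MPC of [1]. A margin is still available near the origin. Elsewhere, we offset the growth of the mismatch by a weight that decreases along nominal trajectories.

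*Local margin:* Choose $r>0$ with $\mathbb B_r\subseteq\mathbb X_{\rm f}$, and set $J_0=\alpha_\ell(r/2)/2$. Assumption 2 implies $V_{\rm f}(x)\ge\alpha_\ell(\|x\|)$ on $\mathbb X_{\rm f}$. If $V_{\rm nom}(z)\le2J_0$, the shifted trajectory in the proof of Lemma 2 has cost at most $2J_0$, so it lies in $\mathbb B_{r/2}$. Hence (8) holds with $\epsilon_0=r/2$, and the conclusion of Lemma 2 holds for these $z$. With $v=0$, it holds for all $z\in\mathbb X_N$.

Since $V_{\rm nom}\le V_{\rm f}$ near the origin, there is $\eta\in(0,J_0/2]$ such that $\ell(z,u)\ge\eta$ whenever $V_{\rm nom}(z)\ge J_0/2$. Reduce $\epsilon$ so that $c_Vp\epsilon\le\eta$. For $V_{\rm nom}(z)\le2J_0$ and $\max_i|v|_i\le\epsilon$, inequality (7) then gives
$$V_{\rm nom}(z^++v)\le\max\{V_{\rm nom}(z),J_0\}.\tag{23}$$

*Penalty:* Let $a_i(e)=\sum_{j\le i}|e|_j$ and $a=(a_1,\dots,a_p)$. Take $F$ and $\Psi_p$ from Lemma 4 with $c=L_f$, and define
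$$\Phi(e)=\Psi_p(a(e)),\qquad\Lambda=L_f^{2^{p-1}},\qquad\Omega(J)=(2\Lambda)^{[J-J_0]_+/\eta}.$$
Note that $\Phi(e)\ge\|e\|$ and $\Omega\ge1$. Replace the objective in (4) by
$$\mathcal J_N(\bar x,\mathbf u)+\lambda\,\Omega\big(\mathcal J_N(\bar x,\mathbf u)\big)\,\Phi(x-\bar x),\tag{24}$$
and denote the minimum by $\tilde V(x)$. This objective need not be convex, even for linear plants.

**Theorem 6.** Let Assumptions 1, 2, and 4 hold, let $w\equiv0$, and let $\lambda\ge\max\{2c_VL_f,\,2c_\ell,\,\bar V/\epsilon\}$. With the objective (24), the origin is globally asymptotically stable and $\tilde V$ is a continuous Lyapunov function. For $x_0\in\mathbb X_N$,
$$\sum_{k\ge0}\ell(x(k),u(k))\le V_{\rm nom}(x_0),\qquad\sum_{k\ge0}\|x(k)\|_{\mathbb X}\le\frac{2V_{\rm nom}(x_0)}{\lambda}.$$

*Proof.* The objective is strictly increasing in $\mathcal J_N$, so the optimal inputs again solve (3) at $\bar x$. Write $u=\mathbf u_0$, $e=x-\bar x$, $x^+=f(x,u)$, $\bar x^+=f(\bar x,u)$, and $y=x^+-\bar x^+$. We show that
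$$\tilde V(x^+)\le\tilde V(x)-\ell(\bar x,u)-\frac\lambda2\min\{\|e\|,\epsilon\}.\tag{25}$$

**Part I:** Let $V_{\rm nom}(\bar x)>2J_0$, and use the candidate $\bar x^+$. The nominal value drops by at least $\ell(\bar x,u)\ge\eta$, so $\Omega$ is divided by at least $2\Lambda$. By (5), $a(y)\le L_fa(e)$ componentwise. Since $\Psi_p$ is a polynomial of degree $2^{p-1}$ with non-negative coefficients, $\Phi(y)\le\Lambda\Phi(e)$. The penalty is therefore at least halved, which proves (25).

**Part II:** Let $V_{\rm nom}(\bar x)\le2J_0$. Obtain $v$ from $y$ by scaling each component of norm greater than $\epsilon$ down to norm $\epsilon$, and use the candidate $\bar x^++v$. By (23), $\Omega$ does not increase. By (5),
$$a_i(y-v)\le a_{i-1}(y)+[|e|_i-\epsilon]_++La_{i-1}(e)\le[a_i(e)-\epsilon]_++L_fa_{i-1}(e)=F_i(a(e)).$$
Lemma 4 gives $\Phi(y-v)\le\Phi(e)-\min\{\|e\|,\epsilon\}$. Moreover,
$$\|v\|\le\min\{L_f\|e\|,p\epsilon\}\le L_f\min\{\|e\|,\epsilon\}.$$
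Inequality (7) and $\lambda\ge2c_VL_f$ now give (25).

**Part III:** The function $\tilde V$ is the minimum of a jointly continuous function over a fixed compact set, so it is continuous. It vanishes at the origin and satisfies $\tilde V(x)\ge\alpha_\ell(\|\bar x\|)+\lambda\|e\|$. At least one of $\|\bar x\|$ and $\|e\|$ is at least $\|x\|/2$. Hence $\tilde V$ is positive definite and radially unbounded, and the decrease in (25) is bounded below by a continuous positive definite function of $x$. This proves global asymptotic stability.

If $x_0\in\mathbb X_N$, then $\lambda\|e(k)\|\le\tilde V(x(k))\le V_{\rm nom}(x_0)\le\bar V$, so $\|e(k)\|\le\epsilon$ for all $k$. Summing (25) yields
$$\sum_{k\ge0}\Big(\ell(\bar x(k),u(k))+\frac\lambda2\|e(k)\|\Big)\le V_{\rm nom}(x_0).$$
The two bounds follow from $\ell(x,u)\le\ell(\bar x,u)+c_\ell\|e\|$ and $\|x\|_{\mathbb X}\le\|e\|$. □
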